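# Which Channel Operators Preserve Refinement? The Uniform, Stable Case on Three or More Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative information flow, parallel composition and visible choice preserve the refinement order on channels, and hidden choice does not. We ask which other operators preserve it. We consider operators that are *uniform* (they commute with deterministic pre-processing of the secret) and *stable* (a mild continuity condition). Every almost surely terminating program that uses its components as black boxes is of this kind.

On any finite set of at least three secrets, we prove that a uniform, stable operator preserves refinement if and only if it is equivalent to a visible choice among parallel compositions of copies of its arguments. The statement is false on two secrets. For uniform operators on at least three secrets, we deduce one-law characterizations of parallel composition and visible choice among the refinement-preserving operators, and we determine which operators are relatively monotone. In the same setting, the only refinement-preserving countermeasure is to discard some outputs in plain view.

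## 1 Introduction

A security analysis can proceed component by component only if improving a component cannot harm the system. In quantitative information flow (QIF), components are channels from secrets to observations. One channel *refines* another if it leaks no more, whatever the adversary knows or wants [2,3]. An operator that combines channels is *monotone* if refining its arguments refines its result.

Américo, Alvim and McIver [1] studied three operators. Parallel composition and visible choice are monotone, but hidden choice is not. They proposed the search for further operators as future work. Candidates are easy to find. A system may shuffle the outputs of its components, take a majority vote, or retry until two runs agree. Rather than test candidates one by one, we ask for the list of all monotone operators.

Consider the failure of hidden choice. Suppose that a system secretly picks, with equal probability, a component that prints a secret bit or one that prints its negation. It leaks nothing. If the first component is replaced by a fair coin, which is perfectly secure, the system starts to leak.

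This failure depends on how outputs are labelled, so one might hope to repair it with a better way of adding noise. For a one-bit secret that is possible. There is a monotone operator that caps the likelihood ratios of any channel at a prescribed level without making every channel null (Appendix B). We show that the situation changes once the secret has a third value.

We make two assumptions on an operator. It is *uniform* if it commutes with deterministic pre-processing of the secret. It is *stable* if components that almost always stay silent yield a system that leaks almost nothing. Our contributions, all for a fixed finite set of at least three secrets, are the following.

- We prove that a uniform, stable operator is monotone exactly when it is equivalent to a *sampler*. A sampler announces random numbers $n_1,\dots,n_k$, runs the $i$-th component $n_i$ times, and reveals all the results (Theorem 1).
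- We show that, among uniform monotone binary operators, parallel composition is the only one with the null channel as unit, and visible choices are the only idempotent ones (Theorem 2).
- We extend the study of *relative monotonicity* in [1] from three operators to all uniform ones. The weaker forms of the property are classified under stability (Theorem 3).
- We show that a uniform monotone countermeasure can only discard outputs visibly. It never lowers the differential-privacy level of a component that it uses (Theorem 4).

Appendix A contains the proofs. Appendix B shows that no hypothesis of Theorem 1 can be dropped.

*Plan of the paper.* Section 2 fixes notation, and Section 3 defines the operators that we consider. Section 4 gives the classification and its algebraic consequences. Section 5 treats relative monotonicity, and Section 6 is a case study on countermeasures. Sections 7 and 8 discuss related work and conclude.

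## 2 Preliminaries

*Channels and vulnerability.* Fix a finite set $\mathcal X$ of secrets. A *channel* $C$ assigns to each $x\in\mathcal X$ a probability distribution $C(x,\cdot)$, its *row* at $x$, on a finite or countable output set. We write $\mathcal C_{\mathcal X}$ for the channels with finitely many outputs. For a prior $\pi$ and a gain function $g:\mathcal W\times\mathcal X\to[0,1]$, with $\mathcal W$ finite, the posterior vulnerability is
$$V_g[\pi\rangle C]=\sum_y\max_{w}\sum_x\pi(x)\,C(x,y)\,g(w,x).$$

*Refinement.* We write $A\sqsubseteq B$ if $B=AD$ for some channel $D$, and $A\approx B$ if $A\sqsubseteq B$ and $B\sqsubseteq A$. Blackwell's theorem [4], known in QIF as the Coriaceous Theorem [2,3], states that $A\sqsubseteq B$ if and only if $V_g[\pi\rangle A]\ge V_g[\pi\rangle B]$ for all $\pi$ and $g$. It holds for countable output sets as well.

Two quantities that post-processing cannot increase will be useful. One is the total variation distance $d$ between two rows. The other is the worst-case likelihood ratio
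$$\rho_{x,x'}(C)=\inf\{\lambda: C(x,\cdot)\le\lambda\, C(x',\cdot)\}\in[1,\infty],$$
whose logarithm is the quantity bounded in differential privacy.

*The operators of [1].* The *parallel composition* $C_1\parallel C_2$ runs both channels independently on the secret and shows both outputs. The *visible choice* $C_1\sqcup_q C_2$ runs $C_1$ with probability $q$ and $C_2$ otherwise, and shows the output and the choice. The *hidden choice* $C_1\oplus_q C_2$ does the same but shows only the output. We write $\bar0$ for a null channel, that is, one with equal rows.

*Two test channels.* The erasure channel $E_\epsilon$ outputs the secret with probability $\epsilon$, and a blank otherwise. Given a secret $x_1$ and $0<\epsilon<1$, the channel $B_\epsilon$ answers the question "is the secret $x_1$?" correctly with probability $(1+\epsilon)/2$. For $x_2\neq x_1$ we have $\rho_{x_1,x_2}(B_\epsilon)=\lambda_\epsilon$, where $\lambda_\epsilon=(1+\epsilon)/(1-\epsilon)$.

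## 3 Operators on channel composition

An *operator* of arity $k$ is any function $F$ that maps tuples $\vec C=(C_1,\dots,C_k)\in\mathcal C_{\mathcal X}^k$ to channels on $\mathcal X$. The result may have countably many outputs, so that unbounded repetition is covered. We write $F\approx G$ if $F(\vec C)\approx G(\vec C)$ for all $\vec C$.

### 3.1 Uniform, stable and monotone operators

For $f:\mathcal X\to\mathcal X$, let $fC$ be the channel $(fC)(x,y)=C(f(x),y)$, which pre-processes the secret by $f$.

**Definition 1.** An operator $F$ is

- *monotone* if $C_i\sqsubseteq C_i'$ for all $i$ implies $F(\vec C)\sqsubseteq F(\vec C')$;
- *uniform* if $F(fC_1,\dots,fC_k)\approx fF(\vec C)$ for all $\vec C$ and all $f:\mathcal X\to\mathcal X$;
- *stable* if the distance between any two rows of $F(E_\epsilon,\dots,E_\epsilon)$ tends to $0$ as $\epsilon\to0$.

Uniformity expresses that the operator has no access to the secret except through its components. The last two conditions hold for all the examples in the introduction that call components as black boxes.

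**Proposition 1 (Black-box programs).** Consider a program that cannot read the secret, but may toss coins, inspect the output sets of the components, and call the components adaptively. Each call is an independent run on the secret. If the program halts with probability one for all components and secrets, then it defines a uniform, stable operator.

In particular, $\parallel$, $\sqcup_q$ and $\oplus_q$ are uniform and stable. Definition 1 also admits operators that compute with the entries of the channel matrices in ways that no such program can.

### 3.2 The sampling operators

For $n\in\mathbb N^k$ and $a\in\mathbb R^k$, write $|n|=\sum_in_i$ and $a^n=\prod_i a_i^{n_i}$, with $0^0=1$.

**Definition 2 (Sampler $S_p$).** Let $p$ be a probability distribution on $\mathbb N^k$. On secret $x$, the channel $S_p(\vec C)$ draws $n\sim p$ and runs each $C_i$ independently $n_i$ times. It outputs $n$ and all the results. The *generating function* of $S_p$ is $\phi_p(a)=\sum_np(n)a^n$.

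A sampler is thus a visible choice among parallel compositions. When $p$ has finite support, it is equivalent to a finite expression in $C_1,\dots,C_k$, $\bar 0$, $\parallel$ and the operators $\sqcup_q$.

**Proposition 2 (Properties of samplers).** Every sampler is uniform, stable and monotone. Moreover:

(a) distinct rows of $S_p(E_{1-a_1},\dots,E_{1-a_k})$ are at distance $1-\phi_p(a)$;

(b) $\rho_{x,x'}(S_p(\vec C))=\sup_{n:\,p(n)>0}\prod_i\rho_{x,x'}(C_i)^{n_i}$, with $\infty^0=1$.

## 4 Algebraic properties of monotone operators

### 4.1 The classification

Our main result is the converse of the first sentence of Proposition 2.

**Theorem 1 (Classification).** Let $|\mathcal X|\ge3$. A uniform, stable operator $F$ is monotone if and only if $F\approx S_p$ for some distribution $p$ on $\mathbb N^k$. This $p$ is unique. It has finite support if all results of $F$ have finitely many outputs.

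So, within this class, parallel composition and visible choice already generate everything that preserves refinement. Neither adaptivity nor any computation on the matrices yields a new monotone operator.

The proof rests on a simple observation. Merging outputs that are indistinguishable for two secrets loses nothing about that pair. A monotone operator must therefore preserve the likelihood ratios of the pair, and this constrains how those ratios behave under a *third* secret.

From these constraints we show that one function $\phi$ maps the moments of the components' likelihood ratios to the moments of the system's likelihood ratio. Such a function must be a power series with nonnegative coefficients, and these coefficients are the distribution $p$. The remaining work is to pass from moments of bounded ratios to whole channels.

### 4.2 Laws that determine an operator

Propositions 3 and 4 of [1] state that $\bar0$ is a unit for $\parallel$ and that $\sqcup_q$ is idempotent. Each of these laws characterizes its operator. Stability need not be assumed here.

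**Theorem 2 (Characterizations of $\parallel$ and $\sqcup_q$).** Let $|\mathcal X|\ge3$, and let $*$ be a uniform, monotone binary operator.

(a) If $C*\bar0\approx C\approx\bar0*C$ for all $C$, then $C_1*C_2\approx C_1\parallel C_2$ for all $C_1,C_2$.

(b) If $C*C\approx C$ for all $C$, then there is a $q\in[0,1]$ such that $C_1*C_2\approx C_1\sqcup_qC_2$ for all $C_1,C_2$.

Hidden choice is uniform and idempotent. Part (b) shows that its failure of monotonicity [1, Theorem 6] is shared by every uniform idempotent operator that is not equivalent to a visible choice.

## 5 Information leakage of monotone operators

Refinement compares channels for all adversaries at once. In [1], the *problem of relative monotonicity* concerns comparisons that hold only for a given prior or gain function. We study the direction needed for safe substitution.

**The problem of relative monotonicity.** For a set $\mathcal A$ of pairs $(\pi,g)$, write $C\le_{\mathcal A}C'$ if $V_g[\pi\rangle C]\le V_g[\pi\rangle C']$ for all $(\pi,g)\in\mathcal A$. *Which operators preserve $\le_{\mathcal A}$, in the sense that $C_i\le_{\mathcal A}C'_i$ for all $i$ implies $F(\vec C)\le_{\mathcal A}F(\vec C')$?*

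Visible choice preserves $\le_{\mathcal A}$ when $\mathcal A$ is a single pair. Parallel composition need not, but it does when $\mathcal A$ fixes only $g$ or only $\pi$ [1, Theorems 4 and 5]. These two cases are typical.

**Theorem 3 (Relative monotonicity).** Let $|\mathcal X|\ge3$, and let $F$ be uniform.

(a) $F$ preserves $\le_{\{(\pi,g)\}}$ for every pair $(\pi,g)$ if and only if $F\approx S_p$ with $p$ supported on $\{n:|n|\le1\}$. That is, $F$ is a visible choice among its arguments and $\bar0$.

(b) If $F$ is also stable, the following are equivalent:

- for every $g$, $F$ preserves the comparison of $V_g$ over all priors;
- for every $\pi$, $F$ preserves the comparison at $\pi$ over all gain functions;
- $F$ is equivalent to a sampler.

## 6 Case study: countermeasures

A countermeasure should reveal no more than its components reveal together. Formally, a *countermeasure* is a uniform operator $F$ such that
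$$C_1\parallel\dots\parallel C_k\sqsubseteq F(\vec C)\qquad\text{for all }\vec C.$$
Examples are shuffling the $k$ outputs, publishing their majority, and releasing a value only when enough components agree on it. Another example is the randomized survey discussed in [1], where an answer is secretly replaced by a coin toss with probability $1/2$. Applied to $B_\epsilon$, with the coin on the same two outputs, it gives $B_{\epsilon/2}$. It therefore strictly lowers the worst-case likelihood ratio.

A designer would like a countermeasure to have this effect and also to be monotone, so that components can be improved later without a new analysis. These two wishes are incompatible.

**Theorem 4 (Monotone countermeasures).** Let $|\mathcal X|\ge3$. A countermeasure $F$ is monotone if and only if $F\approx S_p$ with $p$ supported on $\{0,1\}^k$. In that case, for each $i$, either $F(\vec C)$ is independent of $C_i$ up to equivalence, or
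$$\rho_{x,x'}(F(\vec C))\ge\rho_{x,x'}(C_i)\qquad\text{for all }\vec C,\ x,\ x'.$$

In words, a monotone countermeasure announces a random set of components, chosen independently of the components and the secret, and publishes their outputs unchanged. For $k=1$, the only monotone countermeasures are $C\mapsto C\sqcup_q\bar0$.

## 7 Related work

The closest work is that of Américo, Alvim and McIver [1], which supplies the three operators and the problem of relative monotonicity. Alvim et al. [5] also study the two choices, and note that hidden choice needs concrete rather than abstract channels. Kawamoto et al. [6] and Engelhardt [7] generalize parallel composition. These papers analyse given operators. To our knowledge, the monotone operators have not been classified before.

McIver, Meinicke and Morgan [8] solve a converse problem. They fix a class of program contexts and find the order that those contexts preserve. We fix the order and find the operators.

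In statistics, parallel composition and visible choice are the product and the mixture of experiments [9]. Mu et al. [10] and Farooq et al. [11] classify monotone *real-valued* functionals that respect such operations. Our maps take channels as values, and we assume no algebraic law for them. Theorem 2(b) resembles McConway's characterization of linear opinion pools [12], which also needs three alternatives.

Two ingredients of our proof come from earlier work. Lemma 1 is classical sufficiency theory [9,13]. Lemma 5 is a bounded-domain variant of the results of Belton, Guillot, Khare and Putinar [14] on functions that preserve moment sequences. Its use of complete monotonicity and of test measures with few atoms follows theirs. The new steps are the derivation of a moment identity from monotonicity on three secrets (Lemmas 3 and 4), and the reconstruction of the operator from that identity.

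## 8 Conclusions and future work

On three or more secrets, a uniform, stable operator that preserves refinement is a sampler. Any other operator of this kind that is added to the algebra of [1] will therefore allow a safer component to produce a less safe system.

We have not classified the uniform monotone operators that are unstable, nor those on two secrets. Appendix B gives examples of both. It would also be useful to know whether an approximately monotone operator must be close to a sampler.

## References

1. Américo, A., Alvim, M.S., McIver, A.: An algebraic approach for reasoning about information flow. arXiv:1801.08090 (2018)
2. Alvim, M.S., Chatzikokolakis, K., Palamidessi, C., Smith, G.: Measuring information leakage using generalized gain functions. CSF (2012)
3. McIver, A., Morgan, C., Smith, G., Espinoza, B., Meinicke, L.: Abstract channels and their robust information-leakage ordering. POST (2014)
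4. Blackwell, D.: Equivalent comparisons of experiments. Ann. Math. Statist. 24 (1953)
5. Alvim, M.S., Chatzikokolakis, K., Kawamoto, Y., Palamidessi, C.: Leakage and protocol composition in a game-theoretic perspective. POST (2018)
6. Kawamoto, Y., Chatzikokolakis, K., Palamidessi, C.: On the compositionality of quantitative information flow. Log. Methods Comput. Sci. 13 (2017)
7. Engelhardt, K.: A better composition operator for quantitative information flow analyses. ESORICS (2017)
8. McIver, A., Meinicke, L., Morgan, C.: Compositional closure for Bayes risk in probabilistic noninterference. ICALP (2010)
9. Torgersen, E.: Comparison of Statistical Experiments. Cambridge University Press (1991)
10. Mu, X., Pomatto, L., Strack, P., Tamuz, O.: From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica 89 (2021)
11. Farooq, M.U., Fritz, T., Haapasalo, E., Tomamichel, M.: Matrix majorization in large samples. IEEE Trans. Inf. Theory 70 (2024)
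12. McConway, K.J.: Marginalization and linear opinion pools. J. Amer. Statist. Assoc. 76 (1981)
13. Halmos, P.R., Savage, L.J.: Application of the Radon–Nikodym theorem to the theory of sufficient statistics. Ann. Math. Statist. 20 (1949)
14. Belton, A., Guillot, D., Khare, A., Putinar, M.: Moment-sequence transforms. J. Eur. Math. Soc. 24 (2022)
15. Widder, D.V.: The Laplace Transform. Princeton University Press (1941)
16. Bertschinger, N., Rauh, J.: The Blackwell relation defines no lattice. ISIT (2014)

## Appendix A. Proofs of technical results

### A.1 Proofs of Section 3

*Proof of Proposition 1.* The row of the system at $x$ depends only on the output sets and on the rows of the components at $x$. This gives uniformity, with equality.

For stability, first run the program on copies of $E_0$, taken with the same output set as $E_\epsilon$. It makes an almost surely finite number $N$ of calls, and its behaviour does not depend on the secret. A run on copies of $E_\epsilon$ can be coupled to coincide with this run with probability $\mathbb E(1-\epsilon)^N$, which tends to $1$. ∎

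*Proof of Proposition 2.* A sampler is a program as in Proposition 1. Applying $D_i$ independently to each result of $C_i$ turns $S_p(\vec C)$ into $S_p(C_1D_1,\dots,C_kD_k)$, so $S_p$ is monotone.

For (a), two distinct rows agree on the outputs in which all results are blank. These have total probability $\phi_p(a)$, and the rows have disjoint supports elsewhere. For (b), the likelihood ratio of an output is the product of the ratios of its results, and each factor can be maximized separately. ∎

### A.2 Proofs of Section 4

For a channel $A$ and an input $x$, the *ratio vector of $A$ at $x$* is the random vector $\big(A(z,\omega)/A(x,\omega)\big)_z$, where $\omega\sim A(x,\cdot)$.

**Lemma 1 (Sufficiency).** Let $A$ and $B$ be channels on the same finite input set.

(a) Suppose that $AT=B$ and that the restrictions of $A$ and $B$ to $\{x,z\}$ are equivalent. If $A(x,\omega)T(\omega,\omega')>0$, then $B(x,\omega')>0$ and
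$$\frac{B(z,\omega')}{B(x,\omega')}=\frac{A(z,\omega)}{A(x,\omega)}.$$

(b) $A\approx B$ if and only if, at every input, their ratio vectors have the same law.

(c) If $A\sqsubseteq B$ and their restrictions to every pair of inputs are equivalent, then $A\approx B$.

*Proof.* By the Cauchy–Schwarz inequality,
$$\sum_\omega\sqrt{A(x,\omega)A(z,\omega)}\;T(\omega,\omega')\le\sqrt{B(x,\omega')B(z,\omega')}.$$
Summing over $\omega'$ shows that the affinity $\sum_\omega\sqrt{A(x,\omega)A(z,\omega)}\le1$ cannot decrease under post-processing. Equivalent pairs have equal affinity, so in (a) equality holds for every $\omega'$. Hence the vector $(A(z,\omega)T(\omega,\omega'))_\omega$ is a multiple of the nonzero vector $(A(x,\omega)T(\omega,\omega'))_\omega$. Summing over $\omega$ identifies the factor, which proves (a).

Under the hypothesis of (c), part (a) shows that a witness $T$ preserves ratio vectors, so their laws agree. This includes the case $A\approx B$. Conversely, deleting zero columns and merging proportional columns yields an equivalent channel. Its column in direction $v$ has, in a row $x$ with $v_x>0$, the probability that the ratio vector at $x$ equals $v/v_x$. So it is determined by the laws of the ratio vectors. This proves (b) and (c). ∎

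From now on $|\mathcal X|\ge3$, and $F$ is uniform and monotone. In particular, $F$ respects $\approx$.

A *profile* is a tuple $P=(P_1,\dots,P_k)$ of finitely supported distributions. The profile of $\vec C$ at $x$ is the tuple of its rows at $x$. Since $|\mathcal X|\geq 3$, every list $P^1,\dots,P^m$ of $m\le3$ profiles is the list of profiles of some $\vec C$ at some secrets $x_1,\dots,x_m$, not necessarily distinct. Write $\hat P^1,\dots,\hat P^m$ for the rows of $F(\vec C)$ at those secrets, regarded as a channel with $m$ inputs.

**Lemma 2 (Lists of rows).** Up to equivalence, $(\hat P^1,\dots,\hat P^m)$ depends only on the list of profiles. Moreover:

(a) equal profiles in a list give equal rows;

(b) if there are channels $D_i$ with $Q^j_i=P^j_iD_i$ for all $i,j$, then $(\hat P^j)_j\sqsubseteq(\hat Q^j)_j$;

(c) if $F$ is stable, there is a function $\eta$ with $\eta(\epsilon)\to0$ as $\epsilon\to0$ such that $\max_id(P_i,Q_i)\le\epsilon$ implies $d(\hat P,\hat Q)\le\eta(\epsilon)$.

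*Proof.* Fix a surjection $\sigma:\mathcal X\to\{1,\dots,m\}$, and let $f(x)=x_{\sigma(x)}$. The channels $fC_i$ are determined by the profiles, up to zero columns. Hence so is $fF(\vec C)\approx F(fC_1,\dots,fC_k)$, up to equivalence. Restricting to one secret from each fibre of $\sigma$ proves the first claim.

For (a), realize equal profiles at the same secret, and note that equivalence preserves equality of rows. Part (b) is monotonicity. For (c), we can write
$$P_i=(1-\epsilon)W_i+\epsilon P_i',\qquad Q_i=(1-\epsilon)W_i+\epsilon Q_i'$$
with distributions $W_i,P_i',Q_i'$. So $(P_i,Q_i)$ is a post-processing of two rows of $E_\epsilon$, and (b) applies. ∎

Until the end of the proof of Theorem 1, $F$ is also stable.

*Weights.* A *weight* is a tuple $r=(r_1,\dots,r_k)$, where $r_i\ge0$ is a random variable on a finite probability space $(\mathcal Y_i,P_i)$ of full support, and $\mathbb Er_i\le1$. Products, inequalities, expectations and conditional expectations of weights are taken coordinatewise. For instance, $\mathbb E[r\mid s]=(\mathbb E[r_i\mid s_i])_i$. A weight with values in $\{0,1\}$ is an *indicator*, and a point $a\in[0,1]^k$ is a constant weight. We enlarge the spaces $\mathcal Y_i$ when we need extra randomness.

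Let $r$ and $s$ be weights on the same spaces. Let $Q_i$ equal $r_iP_i$ on $\mathcal Y_i$, with the leftover mass placed outside $\mathcal Y_i$. Define $R_i$ from $s_i$ in the same way. From the list $(P,Q,R)$ we obtain the random variables
$$L(r)=\frac{\hat Q(\omega)}{\hat P(\omega)},\qquad L(s)=\frac{\hat R(\omega)}{\hat P(\omega)},\qquad\omega\sim\hat P.$$
We never put more than two such variables on one space, which is why three secrets suffice. Note that $\mathbb EL(r)\le1$ and that $\mathbb E|L(r)-L(s)|\le2d(\hat Q,\hat R)$.

**Lemma 3 (Rules for weights).**

(a) The joint law of $(L(r),L(s))$ depends only on the joint laws of the pairs $(r_i,s_i)$, and the law of $L(r)$ only on the laws of the $r_i$. Also $L(1)=1$, and $L(r)=L(s)$ when $r=s$.

(b) If $\bar r=\mathbb E[r\mid s]$, then $\mathbb E[L(r)h(L(s))]\le\mathbb E[L(\bar r)h(L(s))]$ for all Borel $h\ge0$.

(c) Let $(r_i^*,s_i^*)$ have the law of $(1/r_i,\,s_i/r_i)$ under the measure $r_iP_i$, with the leftover mass $1-\mathbb Er_i$ placed at $(0,0)$. Then, for all Borel $H\ge0$,
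$$\mathbb E\Big[L(r)\,H\Big(\frac1{L(r)},\frac{L(s)}{L(r)}\Big);\,L(r)>0\Big]=\mathbb E\big[H(L(r^*),L(s^*));\,L(r^*)>0\big].$$

(d) The law of $(L(r),L(s))$, restricted to the event $L(r)>0$, is unchanged if each $s_i$ is altered on $\{r_i=0\}$.

*Proof.* (a) In each coordinate, merge the points of $\mathcal Y_i$ that have the same value of $(r_i,s_i)$, and merge all points outside $\mathcal Y_i$ into one. The resulting list $(P',Q',R')$ is determined by the stated joint laws. By Lemma 2(b), some $T$ maps $(\hat P,\hat Q,\hat R)$ to $(\hat P',\hat Q',\hat R')$.

On the pair $(P_i,Q_i)$ we merged only proportional columns, and such a merge can be undone by post-processing. Hence $(\hat P,\hat Q)\approx(\hat P',\hat Q')$, and likewise $(\hat P,\hat R)\approx(\hat P',\hat R')$. By Lemma 1(a), $T$ preserves both ratios, which proves the first claim. The other claims follow by taking $s=r$ or $r=1$ and using Lemma 2.

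(b) Now merge the points of $\mathcal Y_i$ according to $s_i$ alone, and again merge all outside points. This turns $r$ into $\bar r$, and the witness $T$ still preserves $\hat R/\hat P$. Therefore
$$\sum_{\omega:\hat P(\omega)>0}\hat Q(\omega)\,h\Big(\frac{\hat R(\omega)}{\hat P(\omega)}\Big)
\le\sum_{\omega':\hat P'(\omega')>0}\ \sum_\omega\hat Q(\omega)T(\omega,\omega')\,h\Big(\frac{\hat R'(\omega')}{\hat P'(\omega')}\Big).$$
The two sides are those of the claimed inequality.

(c) Place the leftover masses of $Q_i$ and $R_i$ on different outputs. Relative to the base $Q$, the profiles $P$ and $R$ then have weights $r^*$ and $s^*$. Both sides equal the sum of $\hat Q\cdot H(\hat P/\hat Q,\hat R/\hat Q)$ over the outputs where $\hat P>0$ and $\hat Q>0$.

(d) The alteration does not change the law of $(r_i^*,s_i^*)$. Every nonnegative function of $(u,v)$ on $\{u>0\}$ has the form $uH(1/u,v/u)$, so (c) applies. ∎

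Define $\phi(a)=\mathbb EL(a)$ for $a\in[0,1]^k$. Lemma 3(b) with $s=1$ gives
$$\mathbb EL(r)\le\phi(\mathbb Er)\qquad\text{for every weight }r.\tag{1}$$

**Lemma 4 (Moment identity).** For weights $r,s\le1$ and integers $j\ge0$,
$$\mathbb E\big[L(r)L(s)^j\big]=\phi\big(\mathbb E[rs^j]\big).$$

*Proof.* We use induction on $j$.

Let $j=0$ and $a=\mathbb Er$. Apply Lemma 3(c) to the pair of constant weights $(a,a)$, with $H(u,v)=v$. The left side is $\phi(a)$, and the second starred weight is an indicator of mean $a$. Hence $\phi(a)\le\mathbb EL(e)$ for every indicator $e$ of mean $a$. Choose $e$ with $\mathbb E[e\mid r]=r$. Then Lemma 3(b) and (1) give
$$\phi(a)\le\mathbb EL(e)\le\mathbb EL(r)\le\phi(a),$$
which is the case $j=0$.

As $h$ varies, Lemma 3(b) says that one finite measure is dominated by another. For $r\le1$ we have just shown that their total masses agree, so the measures are equal. Thus, for $r\le 1$, the quantity $\mathbb E[L(r)h(L(s))]$ depends on $r$ only through $\mathbb E[r\mid s]$.

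Let $j\ge1$, and choose an indicator $e$ with $\mathbb E[e\mid s]=\mathbb E[r\mid s]$. Then
$$\begin{aligned}
\mathbb E[L(r)L(s)^j]&=\mathbb E[L(e)L(s)^j]&&\text{(previous paragraph)}\\
&=\mathbb E[L(e)L(es)^j]&&\text{(Lemma 3(d); }s=es\text{ where }e>0)\\
&=\mathbb E[L(es)^j]&&\text{(Lemma 3(d); }e=1\text{ where }es>0)\\
&=\phi(\mathbb E[es^j])&&\text{(induction, for the pair }(es,es))\\
&=\phi(\mathbb E[rs^j])&&\text{(choice of }e).
\end{aligned}$$
∎

In particular, if $s\le1$ then all moments of $L(s)$ are at most $1$, so $L(s)\le1$.

Call a family of positive numbers *independent* if their logarithms are linearly independent over $\mathbb Q$. Independent families can be chosen one number at a time, avoiding a countable set at each step.

**Lemma 5 (Generating function).** There is a distribution $p$ on $\mathbb N^k$ such that $\phi=\phi_p$ on $[0,1]^k$.

*Proof.* We have $0\le\phi\le1$ and $\phi(1,\dots,1)=1$. Placing leftover masses on a common output, Lemma 2(c) gives $|\phi(a)-\phi(b)|\le2\eta(\max_i|a_i-b_i|)$. So $\phi$ is continuous.

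*Analyticity.* Fix all arguments of $\phi$ except the $i$-th, set that one to $e^{-u}$, and call the result $\psi(u)$. Let $r$ be the constant weight with these arguments. Let $s$ be the constant weight with $s_i=e^{-\tau}$ and all other coordinates $1$, where $\tau>0$. By Lemma 4,
$$\sum_{j=0}^m(-1)^j\binom mj\psi(u+j\tau)=\mathbb E\big[L(r)(1-L(s))^m\big]\ge0\qquad(m\geq 0).$$
By the Hausdorff–Bernstein theorem [15, Ch. IV], a continuous function on $[0,\infty)$ with this property is the Laplace transform of a positive measure of mass $\psi(0)$. So $\psi$ extends holomorphically to $\operatorname{Re}u>0$, with $|\psi|\le1$.

This bound is uniform in the other arguments, and joint analyticity follows by a classical argument of Bernstein. On a compact box in $(0,\infty)^k$, substitute $u_i=\alpha_i+\beta_i\cos\theta_i$ into $\phi(e^{-u_1},\dots,e^{-u_k})$. Shifting the contour in a single variable bounds the Fourier coefficient of index $n$ by $\exp(-\kappa\max_i|n_i|)$, for some $\kappa>0$. The corresponding Chebyshev series therefore converges in a complex neighbourhood of the box. Thus $\phi$ is real-analytic on $(0,1)^k$.

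*Nonnegative coefficients.* Fix $a\in(0,1)^k$. Choose $\beta>0$ such that $a_i+\beta\le1$ for all $i$ and the Taylor expansion
$$\phi(a+b)=\sum_nc_n(a)\,b^n\tag{2}$$
holds, with absolute convergence, for $b\in[0,\beta]^k$. Choose independent $t_1,\dots,t_k\in(0,1)$. Let $s_i$ equal $1$ with probability $a_i$, equal $t_i$ with probability $\beta$, and equal $0$ otherwise. For $j\ge1$, Lemma 4 gives
$$\mathbb EL(s)^j=\phi(a_1+\beta t_1^j,\dots,a_k+\beta t_k^j)=\sum_nc_n(a)\beta^{|n|}(t^n)^j.$$
Finite signed measures on $[0,1]$ with the same moments of all positive orders agree on $(0,1]$. The numbers $t^n$ are distinct, so $c_n(a)\beta^{|n|}=\Pr[L(s)=t^n]\ge0$.

*Expansion at the origin.* By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Applied to $\tau\mapsto\phi(a+\tau b)$, it shows that (2) holds whenever $b\ge0$ and $a+b\in(0,1)^k$.

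All partial derivatives of $\phi$ are nonnegative, so each $c_n$ is nondecreasing in each argument. As $a=(\epsilon,\dots,\epsilon)$ decreases to $0$, $c_n(a)$ therefore decreases to a limit $p(n)\ge0$. Dominated convergence gives $\phi(b)=\sum_np(n)b^n$ on $[0,1)^k$. Continuity and monotone convergence extend this to $[0,1]^k$, and $\sum_np(n)=\phi(1,\dots,1)=1$. ∎

Fix this $p$, and write $M(r)$ for the variable $L(r)$ that belongs to the operator $S_p$. Explicitly, draw $n\sim p$ and independent points $y_{i1},\dots,y_{in_i}\sim P_i$. Then
$$M(r)=\prod_{i,l}r_i(y_{il}).$$
It follows that $\mathbb EM(r)=\phi(\mathbb Er)$ for every weight $r$, and that $\mathbb E[M(r)h(M(s))]$ depends on $r$ only through $\mathbb E[r\mid s]$. Lemmas 3 and 4 hold for $M$, with the same $\phi$.

Call $(r,s)$ a *generic pair* if two conditions hold:

- the nonzero values of $s_1,\dots,s_k$, listed once for each coordinate in which they occur, form an independent family;
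- each $r_i$ is a function of $s_i$ that vanishes where $s_i$ does.

For a generic pair, $M(r)=\gamma(M(s))$ for some function $\gamma$. Indeed, a positive value of $M(s)$ determines how often each value of each $s_i$ was drawn, and $M(s)=0$ forces $M(r)=0$.

**Lemma 6 (Agreement with the sampler).**

(a) For every weight $r$, the variables $L(r)$ and $M(r)$ have the same law.

(b) For every generic pair, $(L(r),L(s))$ and $(M(r),M(s))$ have the same law.

*Proof.* Consider the identity
$$\mathbb E[L(r)h(L(s))]=\mathbb E[M(r)h(M(s))]\qquad\text{for all Borel }h\ge0.\tag{3}$$

*Step 1: a reduction.* Suppose that $(r,s)$ is generic, that (3) holds, and that (a) holds for both $r$ and $s$. Then $\mathbb E[L(r)\mid L(s)]=\gamma(L(s))$. This variable has the law of $M(r)$, which is the law of $L(r)$. The equality case of Jensen's inequality for the square root gives $L(r)=\gamma(L(s))$ almost surely. So (b) holds for this pair.

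*Step 2: bounded weights.* Finite measures on $[0,1]$ are determined by their moments. So Lemma 4 gives (3) and (a) for weights bounded by $1$. By Step 1, (b) holds for generic pairs bounded by $1$.

*Step 3: identity (3) for every generic pair.* Choose $K\ge1$, larger than all values of $r$ and $s$, such that the nonzero values of $s/K$ remain independent. Independence fails for only countably many $K$. Choose an indicator $e$ with $\mathbb E[e\mid s]=r/K$, and put $u=Ke$. Then $u$ is a weight with $\mathbb E[u\mid s]=r$, and it vanishes where $s$ does.

Apply Lemma 3(c) to $(u,s)$. Each $(u_i^*,s_i^*)$ equals either $(0,0)$ or $(1/K,v/K)$, for a nonzero value $v$ of $s_i$. Thus $(u^*,s^*)$ is a generic pair bounded by $1$, and Step 2 applies to it. Taking $H(\xi,\zeta)=h(\zeta/\xi)$, for both $F$ and $S_p$, gives the middle equality in
$$\mathbb E[M(r)h(M(s))]=\mathbb E[M(u)h(M(s))]=\mathbb E[L(u)h(L(s))]\le\mathbb E[L(r)h(L(s))].$$
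The last step is Lemma 3(b). For $h=1$, the reverse inequality holds by (1). So one finite measure dominates the other and has no greater total mass, which proves (3).

*Step 4: conclusion.* If $s$ is strictly positive with independent values, then $(1,s)$ is generic, and (3) gives (a) for $s$. Every weight $r$ is a pointwise limit of such weights $s$ on the same spaces. Place the leftover masses on a common output. Lemma 2(c) then gives $\mathbb E|L(r)-L(s)|\to0$, and likewise for $M$. This proves (a). Steps 1 and 3 now give (b). ∎

**Proof of Theorem 1.** Samplers are monotone by Proposition 2. Conversely, let $F$ be monotone, take $p$ from Lemma 5, and fix $\vec C$.

*A perturbation.* For $0<\epsilon<1$, multiply each nonzero entry of each $C_i$ by its own factor in $(1-\epsilon,1)$. Choose the factors so that the resulting entries, over all $i$, $x$ and $y$, are independent. Place the missing mass of row $x$ on a new output $\bot_x$, used by $x$ alone. Call the result $C_i^\epsilon$. Since $\bot_x$ identifies $x$, its mass can be redistributed to recover $C_i$. Hence $C_i^\epsilon\sqsubseteq C_i$.

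*The perturbed systems agree.* Fix $x$, and take the profile of $\vec C^\epsilon$ at $x$ as base. For $z\ne x$, let $s^z$ be the weight of the profile at $z$. Its nonzero values, at the various points of the various coordinates, are quotients of disjoint pairs of independent numbers. They are therefore distinct and independent. So $(s^w\,1_{\{s^z>0\}},\,s^z)$ is a generic pair for all $w,z\neq x$.

Let $\Lambda$ be the ratio vector of $F(\vec C^\epsilon)$ at $x$. By Lemmas 3(d) and 6(b), on the event $\Lambda_z>0$ every coordinate $\Lambda_w$ is a function of $\Lambda_z$, and it is the same function as for $S_p(\vec C^\epsilon)$. By Lemma 6(a), $\Lambda_z$ also has the same law for both systems.

The laws of the two ratio vectors thus agree on each set $\{v:v_z>0\}$ with $z\ne x$. Only one possible vector lies outside all these sets, so the laws are equal. Lemma 1(b) and monotonicity give
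$$S_p(\vec C^\epsilon)\approx F(\vec C^\epsilon)\sqsubseteq F(\vec C).$$

*Removing the perturbation.* Each row of $S_p(\vec C^\epsilon)$ is within distance $1-\phi(1-\epsilon,\dots,1-\epsilon)$ of the corresponding row of $S_p(\vec C)$. Letting $\epsilon\to0$, we obtain $V_g[\pi\rangle S_p(\vec C)]\ge V_g[\pi\rangle F(\vec C)]$ for all $\pi$ and $g$. Hence $S_p(\vec C)\sqsubseteq F(\vec C)$. By Lemmas 6(a) and 1(b), these two channels are equivalent on every pair of secrets. Lemma 1(c) now gives $S_p(\vec C)\approx F(\vec C)$.

*Uniqueness and finiteness.* Proposition 2(a) determines $\phi_p$, and hence $p$. The channel $S_p(B_\epsilon,\dots,B_\epsilon)$ has the likelihood ratio $\lambda_\epsilon^{|n|}$ for every $n$ with $p(n)>0$. If it is equivalent to a channel with finitely many outputs, Lemma 1(b) forces $p$ to have finite support. ∎

**Proof of Theorem 2.** (a) Let $u$ and $u'$ be distinct rows of $E_\epsilon$. Consider the profiles
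$$P=(u,u),\qquad Q=(u',u),\qquad R=(u',u').$$
The pair $(P,Q)$ is realized by $E_\epsilon$ and a null channel. So Lemma 2 and the unit law give $d(\hat P,\hat Q)=\epsilon$. Similarly $d(\hat Q,\hat R)=\epsilon$. Thus $d(\hat P,\hat R)\le2\epsilon$, and $*$ is stable.

By Theorem 1, $*$ is equivalent to some $S_p$. Proposition 2(a) and the unit laws give $\phi_p(a,1)=\phi_p(1,a)=a$. Hence $p$ is concentrated at $(1,1)$.

(b) Since $E_\epsilon*E_\epsilon\approx E_\epsilon$, the operator is stable, so it is equivalent to some $S_p$. Now $\phi_p(a,a)=a$, so $p$ is supported on $\{(1,0),(0,1)\}$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 3.** Write $\vec C^{\,n}$ for the parallel composition of $n_i$ copies of each $C_i$. By the definition of $V_g$,
$$V_g[\pi\rangle S_p(\vec C)]=\sum_np(n)\,V_g[\pi\rangle\vec C^{\,n}].\tag{4}$$
By Blackwell's theorem, each preservation property in the statement implies that $F$ is monotone.

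(b) By Theorem 1, either property makes $F$ a sampler. Conversely, Theorem 5 of [1] states that each of the two comparisons is preserved by parallel composition with any fixed channel. Apply it to one factor of $\vec C^{\,n}$ at a time, and use (4).

(a) The "if" direction follows from (4). For the converse, fix distinct secrets $x_1,x_2$, and let $g$ be the identity gain function. Uniformity with a constant $f$ shows that $F(\bar0,\dots,\bar0)$ is null.

Let $\pi$ be supported on $\{x_1,x_2\}$, with $\pi(x_2)=\lambda_\epsilon\pi(x_1)$. A channel $A$ has $V_g[\pi\rangle A]=V_g[\pi\rangle\bar0]$ exactly when $\rho_{x_1,x_2}(A)\le\lambda_\epsilon$. This holds for $B_\epsilon$, and hence, by hypothesis, for $F(B_\epsilon,\dots,B_\epsilon)$:
$$\rho_{x_1,x_2}\big(F(B_\epsilon,\dots,B_\epsilon)\big)\le\lambda_\epsilon.\tag{5}$$
In particular, the rows of this channel at $x_1$ and $x_2$ are at distance at most $\lambda_\epsilon-1$.

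For the uniform prior on $\{x_1,x_2\}$, the vulnerability of any channel is $(1+d)/2$, where $d$ is the distance between those two rows. It is the same for $B_\epsilon$ and $E_\epsilon$, and hence for $F(B_\epsilon,\dots,B_\epsilon)$ and $F(E_\epsilon,\dots,E_\epsilon)$. As $x_1,x_2$ were arbitrary and $\lambda_\epsilon\to1$, the operator $F$ is stable.

By Theorem 1, $F\approx S_p$. Proposition 2(b) and (5) give $\lambda_\epsilon^{|n|}\le\lambda_\epsilon$ whenever $p(n)>0$, so $|n|\le1$. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 4.** The rows of $E_\epsilon\parallel\dots\parallel E_\epsilon$ are at distance at most $k\epsilon$, so every countermeasure is stable. A monotone countermeasure is therefore equivalent to some $S_p$.

Take $C_i=B_\epsilon$, and let the other components be null. Then $B_\epsilon\sqsubseteq S_p(\vec C)$, so Proposition 2(b) gives $\lambda_\epsilon^{n_i}\le\lambda_\epsilon$ whenever $p(n)>0$. Hence $p$ is supported on $\{0,1\}^k$. The converse follows from Proposition 2.

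Finally, if $n_i=0$ throughout the support of $p$, then $S_p$ ignores $C_i$. Otherwise, Proposition 2(b) gives the stated inequality, because every factor in it is at least $1$. ∎

## Appendix B. Further results

**Proposition 3 (The hypotheses are needed).** Theorem 1 becomes false if (a) we allow $|\mathcal X|=2$, (b) we drop uniformity, (c) we drop stability, or (d) we weaken monotonicity to preservation of $\approx$.

*Proof.* (a) On two secrets, the refinement order on $\mathcal C_{\mathcal X}$ is a lattice, up to equivalence [16]. Write $\wedge$ and $\vee$ for its greatest lower bound and least upper bound. Both are monotone. They are also uniform, since exchanging the two secrets is an order automorphism and a constant $f$ makes every channel null.

The operator $\wedge$ is idempotent, hence stable, and it has $\bar0$ as unit. No sampler has both properties, because they would require $\phi_p(a,a)=a$ and $\phi_p(a,1)=\phi_p(1,a)=a$. So Theorems 1 and 2 fail on two secrets.

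Similarly, $C\mapsto C\vee B_\epsilon$ is a monotone countermeasure. It fixes $B_\epsilon$ and caps all likelihood ratios at $\lambda_\epsilon$. So Theorem 4 fails as well.

(b) Let $f$ exchange $x_1$ and $x_2$, and fix a third secret $x_3$. The operator $C\mapsto fC$ is monotone and stable. It can separate $x_1$ from $x_3$ when $C$ has equal rows at these secrets, which no sampler does.

(c) Let $F(C)$ be the deterministic channel that, on secret $x$, outputs the whole row $C(x,\cdot)$. It is uniform. It is monotone because a row of $CD$ is a function of the corresponding row of $C$. It is not stable, so it is not a sampler.

(d) For $\emptyset\ne A\subsetneq\mathcal X$, let $T_A$ be the deterministic channel that reveals whether the secret lies in $A$. Put
$$w_A(C)=\sum_y\Big(\min_{x\in A}C(x,y)-\max_{x\notin A}C(x,y)\Big)^+.$$
Let $F(C)$ be the parallel composition, over all such $A$, of the channels $T_A\sqcup_{1-\exp(-w_A(C))}\bar0$.

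Merging proportional columns does not change $w_A$, so $F$ preserves $\approx$. Since $w_A(E_\epsilon)\le\epsilon$, it is stable.

For uniformity, note that $w_A(C)$ is the total length of the set of pairs $(y,t)$ with $t>0$ and $\{x:C(x,y)>t\}=A$. Hence, for nonempty $A'\subsetneq\mathcal X$,
$$w_{A'}(fC)=\sum_{A:\,f^{-1}(A)=A'}w_A(C).$$
Also $fT_A=T_{f^{-1}(A)}$, which is null when $f^{-1}(A)$ is empty or all of $\mathcal X$. Independent chances $1-e^{-w}$ and $1-e^{-w'}$ of seeing the same deterministic test are equivalent to one chance $1-e^{-(w+w')}$. Together these facts give $F(fC)\approx fF(C)$.

Finally, $w_{\{x_1\}}(B_\epsilon)=\epsilon>0$, so the ratio vector of $F(B_\epsilon)$ has a zero coordinate with positive probability. A sampler applied to $B_\epsilon$ has only positive ratios. By Lemma 1(b), $F$ is not a sampler. ∎

Part (d) shows that the obstruction in Theorem 1 is more than a matter of output labels. There are uniform, stable operators that ignore labels entirely and still fail to preserve refinement.
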